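# Breaking the $\sqrt d$ Barrier in Polynomial Time: Misspecified Linear MDPs with Few Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares value iteration is the standard method for learning linear Markov decision processes (MDPs), but its guarantees suffer from *error amplification*. When the dynamics are only $\varepsilon$-close in total variation to a $d$-dimensional linear model, existing bounds lose at least $\varepsilon\sqrt d$ per step. The lower bounds that support this factor use either superpolynomially many actions or a weaker notion of approximation. We ask whether amplification is necessary, statistically or computationally, when the number of actions $A$ is small.

We show: **(1)** If $\varepsilon\le1/\mathrm{poly}(d,A,H)$, where $H$ is the horizon, a polynomial-time algorithm finds a policy with suboptimality $O(\sqrt A\,H\varepsilon)$. This bound is dimension-free, and is optimal for constant $A$. **(2)** For any $\varepsilon\le 1/(128A^2)$ and any even $m$, suboptimality $O(m^2(d/\varepsilon)^{4/m}H\varepsilon)$ is achievable in time $\mathrm{poly}(H)(d/\varepsilon)^{O(m)}$ under standard norm bounds. This gives efficient learning for $\varepsilon\gg1/\sqrt d$, where earlier guarantees are vacuous. Both algorithms use only online interaction, with no simulator or coverage assumption.

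## 1 Introduction

The linear MDP (Yang and Wang, 2019; Jin et al., 2020) is the basic model in which exploration with function approximation is provably efficient. Its algorithms fit Bellman backups by least squares, one step at a time, and extrapolate to the states that other policies might visit. When the model is slightly wrong, extrapolation magnifies the error. The usual price is a factor of $\sqrt d$, and well-known lower bounds (Du et al., 2020; Lattimore et al., 2020) have made this price look inherent.

Amortila et al. (2024) showed that, under a coverage condition, a min-max estimator avoids such amplification. Their estimator does not appear tractable, and they posed the problem of understanding the computational cost of avoiding amplification. Rohatgi et al. (2025) studied the analogous cost for next-token prediction. They reduce amplification by fitting *chunks* of consecutive steps jointly, and by *relaxing* an intractable min-max estimator to a convex program over polynomial features.

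We study this cost for exploration. We ask whether the $\sqrt d$ factor for linear MDPs with few actions is

- **(a)** *statistical*, so that polynomially many episodes do not suffice to remove it;
- **(b)** *computational*, so that removing it takes superpolynomial time; or
- **(c)** *algorithmic*, so that a different efficient method removes it.

We show that the answer is **(c)**.

### 1.1 Error Amplification in Linear MDPs under Misspecification

Consider an episodic MDP with horizon $H$, rewards $r_h$, transitions $P_h$, and values in $[0,1]$. Write $z=(s,a)$. The learner has a feature map $\phi(z)\in\mathbb R^d$ with $\|\phi(z)\|\le1$. Up to normalization, the following is the approximate linear MDP of Jin et al. (2020), who take $B=O(\sqrt d)$.

**Assumption 1.1.** Let $\varepsilon\in(0,1/2]$ and $B\ge1$. For each $h$ there are unknown $\theta_h\in\mathbb R^d$ and $\mu_h:\mathcal S\to\mathbb R^d$ such that, for all $z$,
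$$|r_h(z)-\langle\theta_h,\phi(z)\rangle|+\sum_{s'}\big|P_h(s'\mid z)-\langle\mu_h(s'),\phi(z)\rangle\big|\le\varepsilon .$$
Moreover, $\|\theta_h\|+\|\sum_{s'}g(s')\mu_h(s')\|\le B$ for all $g:\mathcal S\to[-1,1]$.

Let $J(\pi)$ be the value of a policy $\pi$ and $J^\star$ the optimal value. We seek a policy $\hat\pi$ with
$$J^\star-J(\hat\pi)\le C_{\rm apx}\cdot H\varepsilon .$$
LSVI-UCB achieves $C_{\rm apx}=\tilde O(d)$ (Jin et al., 2020). Later work lowered the dimension factor to $\sqrt d$ (Zanette et al., 2020; Vial et al., 2022). To our knowledge, no better dependence on $d$ was known under Assumption 1.1, even with two actions.

### 1.2 Our Question: Dimension-Free Guarantees with Few Actions

The known lower bounds leave this case open. The bandit construction of Lattimore et al. (2020) defeats polynomial-sample learners only when $A$ is superpolynomial. The two-action constructions of Du et al. (2020) approximate values or individual transition probabilities, and do not satisfy Assumption 1.1.

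For $H=1$, a factor of $\sqrt A$ can replace $\sqrt d$ (Foster and Rakhlin, 2020), because uniform actions cover every policy. For large $H$, uniform actions have density ratio up to $A^H$. The learner must therefore find a cover itself, using the same misspecified features. Our question is: *can it do so efficiently, without paying for the dimension?*

### 1.3 Contributions

**Dimension-free error in polynomial time (Section 3).** For $\varepsilon\le1/\mathrm{poly}(d,A,H)$ we achieve $C_{\rm apx}=O(\sqrt A)$. The algorithm fits two-step chunks, and requires the fit to be accurate conditionally on almost every predecessor state-action pair.

**A smooth tradeoff for large misspecification (Section 4).** Lifting each chunk to polynomials of degree $O(m)$ gives $C_{\rm apx}=O(m^2(d/\varepsilon)^{4/m})$. The main ingredient is an efficiently computable certificate that errors contract under Bellman backups.

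Together, these results cover every misspecification level.

**Corollary 1.2.** *Let $A=O(1)$ and $B=\mathrm{poly}(d)$. For every constant $\gamma>0$, an algorithm running in time $\mathrm{poly}(d,H,1/\varepsilon)$ achieves $C_{\rm apx}=O((dH)^\gamma)$ for all $\varepsilon$, with probability $0.99$. In time $\mathrm{poly}(1/\varepsilon)(2dH)^{O(\log 2dH)}$, one can achieve $C_{\rm apx}=O(\log^2 2dH)$.*

## 2 Problem Setting: Online Reinforcement Learning

**Basic notation.** We write $t_+=\max\{t,0\}$ and $\|v\|_M^2=v^\top Mv$. The notation $a\lesssim b$ hides a universal constant.

**Markov decision processes.** The state space $\mathcal S$ is countable, and no bound depends on its size. Rewards are nonnegative, and the optimal value functions satisfy $V_h^\star\le1$. We write $P_hg(z)=\sum_{s'}P_h(s'\mid z)g(s')$, and $p_h^\pi$ for the law of $s_h$ under $\pi$. The learner runs episodes from a fixed initial distribution and observes states and rewards. It knows upper bounds $\varepsilon$ and $B$. Running time counts arithmetic operations, feature evaluations, and environment steps.

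**Estimation conventions.** Our algorithms estimate expectations of explicit bounded functions. Each estimate uses fresh episodes, so Hoeffding's inequality applies conditionally on the past. The number of estimates, their ranges, and their inverse accuracies are all bounded by the claimed time bounds. By a union bound, we condition throughout on every sampling step succeeding.

A *$\lambda$-whitening* of a vector-valued function $\psi$ is $\tilde\psi=S^{-1/2}\psi$, where
$$\mathbb E[\psi\psi^\top]+\lambda I\preceq S\preceq\mathbb E[\psi\psi^\top]+3\lambda I .$$
We obtain $S$ by adding $2\lambda I$ to a $\lambda$-accurate estimate. Since $\mathbb E[\tilde\psi\tilde\psi^\top]\preceq I$, every $f$ satisfies
$$\|\mathbb E[\tilde\psi f]\|^2\le\mathbb E[f^2].\tag{1}$$

### 2.1 Irreducible Error

The benchmark $H\varepsilon$ cannot be improved, whatever the running time.

**Proposition 2.1.** *Let $H\ge2$. For every learner with a fixed episode budget, there is an MDP satisfying Assumption 1.1 with $d=A=2$ and $B=3$ on which $\mathbb E[J^\star-J(\hat\pi)]\gtrsim\min\{1,H\varepsilon\}$.*

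### 2.2 Basic Algorithm: Optimistic Value Iteration with a Policy Cover

Both results use one outer loop, in the style of R-max (Brafman and Tennenholtz, 2002) and PC-PG (Agarwal et al., 2020a). Given policies $\pi_1,\dots,\pi_N$, let $\nu_1$ be the initial distribution and define
$$\rho_h=\nu_h\times\mathrm{Unif}([A]),\qquad \nu_{h+1}=\frac12\,\mathbb E_{z\sim\rho_h}P_h(\cdot\mid z)+\frac1{2N}\sum_{i=1}^Np^{\pi_i}_{h+1}.$$
Each of these can be sampled with one episode, and
$$\mathbb E_{\rho_h}P_h(\cdot\mid z)\le2\nu_{h+1},\qquad\sum_ip_h^{\pi_i}\le2N\nu_h.\tag{2}$$

> **Algorithm 1.** Start with a list containing only the uniform policy, and repeat:
>
> 1. Form $\nu_h,\rho_h$ and compute bonuses $\beta_h:\mathcal S\to[0,1]$.
> 2. Set $\hat V_{H+1}=0$. For $h=H,\dots,1$, fit a linear function $\hat f_h$ to $r_h+P_h\hat V_{h+1}$, and set $\hat V_h(s)=\min\{1,(\max_a\hat f_h(s,a))_++\beta_h(s)\}$. Let $\hat\pi$ be greedy for $\hat f$.
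> 3. Estimate $\sum_h\mathbb E^{\hat\pi}[\beta_h(s_h)]$ to within $H\varepsilon$. If the estimate is at most $4H\varepsilon$, return $\hat\pi$. Otherwise append $\hat\pi$ to the list.

By Assumption 1.1, the target in step 2 is uniformly within $\varepsilon$ of some $\bar f_h=\langle\bar\theta_h,\phi\rangle$ with $\|\bar\theta_h\|\le B$. Write $\Delta_h=\hat f_h-\bar f_h$.

The usual analysis requires the bonus to dominate $|\Delta_h|$ pointwise, which is where $\sqrt d$ enters. We instead let a state pass an uncovered error $u_h(s)$ back to its predecessors.

**Lemma 2.2.** *Suppose that in the final round there are $\tau\ge0$ and bounded functions $u_h\ge0$ such that $u_{H+1}=0$, $\mathbb E_{\nu_1}u_1\le\tau$, and*
$$\min\{1,\ |\Delta_h(s,a)|+P_hu_{h+1}(s,a)\}\le\tau+\beta_h(s)+u_h(s)\quad\text{for all }h,s,a.\tag{3}$$
*Then $J^\star-J(\hat\pi)\le4H\tau+12H\varepsilon$.*

Proofs for this section are in Appendix B.

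## 3 A Polynomial-Time Algorithm with Dimension-Free Error

**Theorem 3.1.** *There is a universal constant $c_0>0$ for which the following holds. Suppose that Assumption 1.1 holds and*
$$\varepsilon\cdot\big(dAH\log(2dHB/\varepsilon)\big)^3\le c_0 .$$
*Then Algorithm 1, instantiated as in Appendix C, runs in time $\mathrm{poly}(d,A,H,B,1/\varepsilon,\log(1/\delta))$ and, with probability at least $1-\delta$, returns $\hat\pi$ with*
$$J^\star-J(\hat\pi)\lesssim\sqrt A\,H\varepsilon .$$

**Implications.** For constant $A$, this matches Proposition 2.1 up to a constant factor. The dimension affects how small $\varepsilon$ must be, but not the approximation ratio.

**Proof overview.** Least squares has error $O(\varepsilon)$ on the distribution it is trained on. Every $p_h^\pi$ is a mixture of the distributions $P_{h-1}(\cdot\mid z)$. It therefore suffices to satisfy the normal equations approximately under *each* of these distributions, which is a convex constraint.

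We cannot sample repeatedly from a given $z$, so we extrapolate the required moments from two-step chunks. This extrapolation does amplify $\varepsilon$ polynomially. However, the quantity being extrapolated is the residual of $\bar f_h$, which already has size $\varepsilon$. The amplified term is thus $\mathrm{poly}(d,A,H)\cdot\varepsilon^2$, up to logarithms. As in Rohatgi et al. (2025), we impose the constraints only at sampled predecessors and show that they generalize.

## 4 Trading Computation for Tolerance of Large Misspecification

When $\varepsilon\gg1/\sqrt d$, worst-case linear extrapolation carries no information and the preceding argument fails. Our second result handles this regime.

**Theorem 4.1.** *Suppose that Assumption 1.1 holds with $\varepsilon\le1/(128A^2)$, and let $m\ge2$ be even. Then Algorithm 1, instantiated as in Appendix D, runs in time $(dB/\varepsilon)^{O(m)}\,\mathrm{poly}(H,\log(1/\delta))$ and, with probability at least $1-\delta$, returns $\hat\pi$ with*
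$$J^\star-J(\hat\pi)\lesssim m^2(d/\varepsilon)^{4/m}\cdot H\varepsilon .$$

For example, with two actions and $\varepsilon=d^{-0.1}$, polynomial time suffices for suboptimality $O(Hd^{-0.09})$. The earlier bound $H\varepsilon\sqrt d$ equals $Hd^{0.4}$.

**Overview of algorithm design and proof techniques.** The estimator of Amortila et al. (2024) tests a candidate on the region where it disagrees with a competitor. Relaxing these tests to polynomials gives a convex program that controls $\Delta_h$ in $L_{2m}(\rho_h)$. This step is elementary, but it is not enough. Each maximization over actions can enlarge the $L_{2m}$ norm by $A^{1/2m}$, and these factors compound exponentially in $H$.

The main step is to certify that backups *contract* this norm. An approximately linear kernel is the sum of two parts: one is dominated by a measure of mass $O(d)$, and the other has $L_2$ operator norm $O(\sqrt\varepsilon)$. We lift both ends of a transition to degree-$m$ polynomials and learn the first part by boosting. Although the lifted dimension is $d^m$, the number of boosting rounds is $O(dA^2)$, *independently of $m$*.

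States where the learned part is large receive a bonus. On the other states, the certificate bounds $m$-th powers with a loss of only $\mathrm{poly}(d/\varepsilon)$. Taking $m$-th roots gives the theorem.

## 5 Conclusion

For linear MDPs with few actions, the $\sqrt d$ amplification of misspecification is neither a statistical nor a computational necessity. Two questions remain.

- *Constant factors at every scale.* Can $C_{\rm apx}=O(1)$ be achieved in polynomial time for two actions and all $\varepsilon$? Outside the range of Theorem 3.1, we obtain only the tradeoff of Theorem 4.1.
- *Beyond linear dynamics.* Both proofs use that the backup of *every* bounded function is nearly linear. We do not know whether approximate Bellman completeness together with coverability suffices.

# Part I: Additional Discussion

## A Additional Related Work

**Misspecification in reinforcement learning.** Dimension-free error was known for state aggregation (Dong et al., 2019), where no extrapolation is needed. Amortila et al. (2024) obtain it with an inefficient algorithm under bounded coverability (Xie et al., 2023). Assumption 1.1 does not bound coverability, since the $\varepsilon$-perturbation is arbitrary. PC-PG has guarantees in terms of a transfer error, in which any amplification is already included. For one-step problems, see Foster et al. (2020) and Maran and Szepesvári (2025).

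**Related techniques.** Chunking and the polynomial relaxation of a min-max estimator have analogues in Rohatgi et al. (2025), who build on Shalev-Shwartz et al. (2011). Their tradeoff varies the chunk length. Ours fixes the length at two and varies the degree.

Several ingredients are borrowed:

- Conditioning on the previous step is standard for low-rank MDPs (Agarwal et al., 2020b).
- The dominating measure comes from a barycentric spanner (Awerbuch and Kleinberg, 2008).
- Polynomial residual tests appear in low-degree multicalibration (Gopalan et al., 2022).
- Our boosting argument follows weak regularity and multicalibration (Frieze and Kannan, 1999; Hébert-Johnson et al., 2018).
- Controlling small sets through high moments is familiar from Barak et al. (2012).

The new components are the predecessor-wise program of Appendix C and the contraction certificate of Appendix D.

# Part II: Proofs

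## B Supporting Results

**Proof of Proposition 2.1.** Each layer has $M$ live states with feature $e_1$ and one absorbing dead state with feature $e_2$. The initial state is a uniform live state. Each live state has a safe action, chosen independently and uniformly. The unsafe action leads to the dead state with probability $\varepsilon$. In every other case the next state is a uniform live state. The reward is $1$ at the live states of layer $H$ and $0$ elsewhere.

The linear model with death probability $\varepsilon/2$ verifies Assumption 1.1, and $J^\star=1$. After $n$ training episodes, a fresh episode meets a previously seen live state with probability at most $nH/M$. At each unseen live state, the chosen action is unsafe with probability $1/2$. Hence $\mathbb EJ(\hat\pi)\le(1-\varepsilon/2)^{H-1}+nH/M$. Take $M$ large and fix the worst choice of safe actions. ∎

**Proof of Lemma 2.2.** Let $c_h=(H-h+1)(\tau+\varepsilon)$ and $X_h(s)=\mathbb E^{\hat\pi}[\sum_{k\ge h}\beta_k(s_k)\mid s_h=s]$. We prove by backward induction that
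$$V_h^\star-\hat V_h\le c_h+u_h,\qquad\hat V_h-V_h^{\hat\pi}\le c_h+u_h+2X_h .$$

The first inequality is trivial if $\hat V_h(s)=1$. Otherwise, let $z=(s,a)$ with $a$ optimal. Since $|\hat f_h-r_h-P_h\hat V_{h+1}|\le|\Delta_h|+\varepsilon$, the inductive hypothesis and (3) give
$$V_h^\star(s)-\big(\max_{a'}\hat f_h(s,a')\big)_+\le\min\{1,|\Delta_h(z)|+\varepsilon+c_{h+1}+P_hu_{h+1}(z)\}\le c_h+\beta_h(s)+u_h(s).$$
Subtracting $\beta_h(s)$ proves the first inequality.

For the second, let $z=(s,\hat\pi_h(s))$. Then
$$\hat V_h(s)-V_h^{\hat\pi}(s)\le\beta_h(s)+\min\{1,|\Delta_h(z)|+\varepsilon+c_{h+1}+P_h(u_{h+1}+2X_{h+1})(z)\}\le c_h+u_h(s)+2X_h(s).$$

Add the two inequalities at $h=1$ and average over $\nu_1$. The stopping rule gives $\mathbb E_{\nu_1}X_1\le5H\varepsilon$, so the suboptimality is at most $2H(\tau+\varepsilon)+2\tau+10H\varepsilon$. ∎

**Proof of Corollary 1.2.** If $\varepsilon>1/(128A^2)$, every policy achieves $C_{\rm apx}=O(1)$. If the condition of Theorem 3.1 holds, apply that theorem. Otherwise $1/\varepsilon=O((dH)^4)$. In this case, apply Theorem 4.1 with an even $m\ge20/\gamma$, or with $m=\Theta(\log 2dH)$. ∎

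## C Proof of Theorem 3.1 (Dimension-Free Error)

### C.1 Algorithm and Definitions

Set
$$\lambda=\frac{\varepsilon^2}{3B^2},\qquad N_0=\lceil c_1dH\log(2dHB/\varepsilon)\rceil,\qquad L=10AN_0 .$$
Choose the universal constant $c_1$ so that $N_0>dH\log_2(1+(N_0+1)/\lambda)$. Then choose $c_0$ so that $\varepsilon L^3\le1/4$.

**Bonus.** Let $x_h=S_h^{-1/2}\phi$ be a $\lambda$-whitening under $\rho_h$. Define
$$\omega_h(z)=\mathbf 1\{\|x_h(z)\|\le L\},\qquad\beta_h(s)=\min\Big\{1,\frac{15\varepsilon}L\max_a\|x_h(s,a)\|^2\Big\}.$$

**Fit.** At layer $h$, write $z'$ for the current state-action pair, $x'=x_h(z')$, $\omega'=\omega_h(z')$, and $y=r_h(z')+\hat V_{h+1}(s_{h+1})$. Let $w_0$ estimate $\mathbb E_{\rho_h}[yx']$ to within $\varepsilon$. If $h=1$, set $\hat w=w_0$.

For $h\ge2$, a *chunk* is drawn as $\tilde z\sim\rho_{h-1}$, then $z'\sim P_{h-1}(\cdot\mid\tilde z)\times\mathrm{Unif}([A])$, then $y$. For a predecessor $z$, define the extrapolated moments
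$$\bar C(z)=\mathbb E\big[\langle x_{h-1}(z),x_{h-1}(\tilde z)\rangle\,\omega'x'x'^\top\big],\qquad\bar c(z)=\mathbb E\big[\langle x_{h-1}(z),x_{h-1}(\tilde z)\rangle\,\omega'yx'\big].$$
Both are linear in $x_{h-1}(z)$. By estimating their coefficients, we obtain a symmetric $\hat C(z)$ and a vector $\hat c(z)$. Each is within $\varepsilon/(6B)$ of its target in norm, simultaneously for all $z$ with $\omega_{h-1}(z)=1$. Let $\Gamma(z)=\hat C(z)+2I$.

Draw fresh predecessors $z_1,\dots,z_n\sim\rho_{h-1}$ and find $\hat w$ with $\|\hat w-w_0\|\le4\varepsilon$ and
$$\|\hat c(z)-\hat C(z)\hat w\|_{\Gamma(z)^{-1}}\le3\varepsilon\tag{4}$$
for every sampled $z$ with $\omega_{h-1}(z)=1$. In all cases, return $\hat f_h=\langle\hat w,x_h\rangle$.

### C.2 Step 1: Linear Extrapolation

**Lemma C.1.** *Suppose that $|f-\langle\theta,\phi\rangle|\le\varepsilon$ everywhere and $\|\theta\|\le B$. Then $\|\mathbb E_{\rho_h}[x_hf]-S_h^{1/2}\theta\|\le2\varepsilon$. Consequently, for all $z$,*
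$$\big|f(z)-\langle x_h(z),\mathbb E_{\rho_h}[x_hf]\rangle\big|\le\varepsilon(1+2\|x_h(z)\|).$$
*In particular, this applies to $f=P_hg$ whenever $|g|\le1$.*

**Proof.** Let $e=f-\langle\theta,\phi\rangle$ and $R=S_h-\mathbb E_{\rho_h}[\phi\phi^\top]$. Then
$$\mathbb E[x_hf]-S_h^{1/2}\theta=\mathbb E[x_he]-S_h^{-1/2}R\theta .$$
The first term has norm at most $\varepsilon$ by (1). Since $0\preceq R\preceq S_h$ and $R\preceq3\lambda I$, the second has norm at most $\sqrt{3\lambda}B=\varepsilon$. The pointwise bound follows from $\langle\theta,\phi\rangle=\langle S_h^{1/2}\theta,x_h\rangle$. ∎

### C.3 Step 2: Accuracy Given the Predecessor

For $h<H$, let $U_h$ be the set of states $s$ for which some $z=(s,a)$ has $\omega_h(z)=1$ and violates constraint (4) of the fit at layer $h+1$. Set $U_H=\emptyset$.

**Lemma C.2.** *For polynomially large $n$, the fit can be computed in polynomial time, and the following hold with high probability.*

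1. *$\Delta_h=\langle v,x_h\rangle$ for some $v$ with $\|v\|\le7\varepsilon$.*
2. *For $h\ge2$, $\nu_{h-1}(U_{h-1})\le\varepsilon^2/2$.*
3. *For $h\ge2$, if $z=(s,a)$ has $\omega_{h-1}(z)=1$ and $s\notin U_{h-1}$, then $P_{h-1}\big[\max_{a'}\omega_h|\Delta_h|\big](z)\le19\sqrt A\,\varepsilon$.*

**Proof.** Let $\bar w=S_h^{1/2}\bar\theta_h$, so $\|\bar w\|\le2B$. By Lemma C.1, $\|w_0-\bar w\|\le3\varepsilon$. This gives item 1 with $v=\hat w-\bar w$.

*Second moments.* Fix $z$ with $\omega_{h-1}(z)=1$. Write $\mathbb E_z$ for expectation over $z'\sim P_{h-1}(\cdot\mid z)\times\mathrm{Unif}([A])$, and let $C(z)=\mathbb E_z[\omega'x'x'^\top]$. For a unit vector $q$, the quantity $q^\top C(z)q$ is the backup of a function bounded by $L^2$. Lemma C.1 therefore gives
$$\|\bar C(z)-C(z)\|_{\rm op}\le3\varepsilon L\cdot L^2\le3/4 .$$
Hence $\|\hat C(z)-C(z)\|_{\rm op}\le1$ and $\Gamma(z)\succeq C(z)+I$.

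*Feasibility.* Let $e=r_h+P_h\hat V_{h+1}-\bar f_h$, so $|e|\le\varepsilon$, and let $\eta(z)=\mathbb E_z[\omega'e(z')x']$. By Cauchy–Schwarz, $\langle q,\eta(z)\rangle\le\varepsilon\|q\|_{C(z)}$ for all $q$. Thus $\|\eta(z)\|_{\Gamma(z)^{-1}}\le\varepsilon$.

For a unit vector $q$, the function $\langle q,\eta\rangle$ is the backup of a function bounded by $\varepsilon L$, and its extrapolation is $\langle q,\bar c-\bar C\bar w\rangle$. Lemma C.1 gives the second-order bound
$$\|\bar c(z)-\bar C(z)\bar w-\eta(z)\|\le3\varepsilon L\cdot\varepsilon L\le\varepsilon/2 .$$
Estimation error adds at most $\varepsilon/2$. Since $\Gamma(z)\succeq I$,
$$\|\hat c(z)-\hat C(z)\bar w\|_{\Gamma(z)^{-1}}\le2\varepsilon.\tag{5}$$
As $\|\hat C(z)\|_{\rm op}\le L^2+1$, the feasible set contains the ball of radius $\varepsilon/(L^2+1)$ around $\bar w$. The set is convex and bounded, so the ellipsoid method finds a feasible point in polynomial time.

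*Item 2.* The square of the left side of (4) is affine in $(\hat w\hat w^\top,\hat w)$. As $\hat w$ varies, the sets of violating $z$ therefore form a class of VC dimension at most $(d+1)^2$. We use the following theorem of Haussler and Welzl (1987): for a class of VC dimension $D$, a sample of size $O(\alpha^{-1}(D\log(D/\alpha)+\log(1/\delta)))$ meets every member of mass greater than $\alpha$, with probability at least $1-\delta$. Take $\alpha=\varepsilon^2/(2A)$ and apply a union bound over actions.

*Item 3.* By (4) and (5), $\|\hat C(z)v\|_{\Gamma(z)^{-1}}\le5\varepsilon$. Hence
$$\big(\mathbb E_z[\omega'\Delta_h^2]\big)^{1/2}\le\|v\|_{\Gamma(z)}=\|(\hat C(z)+2I)v\|_{\Gamma(z)^{-1}}\le5\varepsilon+2\|v\|\le19\varepsilon .$$
Passing from a uniform action to the maximum over actions costs a factor of $\sqrt A$. ∎

### C.4 Putting Everything Together

**Termination.** Let $\Sigma_h^\pi=\mathbb E[\phi\phi^\top]$ under $p_h^\pi\times\mathrm{Unif}([A])$, and let $W_h=\lambda I+\sum_i\Sigma_h^{\pi_i}$. By (2), $W_h\preceq2NS_h$.

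Consider a non-final round with $N\le N_0$. Some $h$ has $\mathbb E^{\hat\pi}\beta_h\ge3\varepsilon$, and so $\operatorname{tr}(S_h^{-1}\Sigma_h^{\hat\pi})\ge L/(5A)$. It follows that
$$\operatorname{tr}(W_h^{-1}\Sigma_h^{\hat\pi})\ge\frac L{10AN}\ge1 .$$
Appending $\hat\pi$ thus at least doubles $\prod_h\det(W_h/\lambda)$. This product starts at or above $1$ and is at most $(1+N/\lambda)^{dH}$. By the choice of $N_0$, the algorithm stops within $N_0$ rounds.

**Suboptimality.** Define
$$u_h(s)=\max_a\omega_h(s,a)|\Delta_h(s,a)|+7\varepsilon L\cdot\mathbf 1\{s\in U_h\}.$$
Fix $z=(s,a)$ and write $x=\|x_h(z)\|$. We bound the terms of (3) in turn. The backup terms vanish when $h=H$.

First, item 1 of Lemma C.2 gives
$$|\Delta_h(z)|\le\omega_h(z)|\Delta_h(z)|+7\varepsilon x^2/L .$$

Second, $\omega_{h+1}|\Delta_{h+1}|\le7\varepsilon L$ everywhere. Use this when $s\in U_h$ or $x>L$, and use item 3 otherwise. This gives
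$$P_h\big[\max_{a'}\omega_{h+1}|\Delta_{h+1}|\big](z)\le19\sqrt A\,\varepsilon+7\varepsilon L\cdot\mathbf 1\{s\in U_h\}+7\varepsilon x^2/L .$$

Third, let $f=P_h\mathbf 1_{U_{h+1}}$. By (2) and item 2, $\mathbb E_{\rho_h}f^2\le\mathbb E_{\rho_h}f\le\varepsilon^2$. Lemma C.1 and (1) then give $f(z)\le\varepsilon(1+3x)$. Since $\varepsilon L^3\le1/4$ and $L\ge10$,
$$7\varepsilon Lf(z)\le\varepsilon(1/2+x/L)\le\varepsilon+\varepsilon x^2/L .$$

Summing the three bounds,
$$|\Delta_h(z)|+P_hu_{h+1}(z)\le20\sqrt A\,\varepsilon+u_h(s)+15\varepsilon x^2/L .$$
This implies (3) with $\tau=20\sqrt A\,\varepsilon$. Finally, items 1 and 2 give $\mathbb E_{\nu_1}u_1\le7\sqrt A\,\varepsilon+7\varepsilon^3L\le\tau$. Lemma 2.2 completes the proof. ∎

## D Proof of Theorem 4.1 (Computational Tradeoff)

For a function $f$ of the state-action pair at layer $h$, write $\|f\|_p=(\mathbb E_{\rho_h}|f|^p)^{1/p}$. Let $\mathcal L=\{\langle\theta,\phi\rangle:\|\theta\|\le2B\}$. In this appendix we set
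$$\lambda=\frac13\Big(\frac\varepsilon{2B}\Big)^{2m},\qquad\sigma=\frac1{8A},\qquad L=\frac{14d}\varepsilon .$$
The assumption on $\varepsilon$ is equivalent to $\sqrt{2\varepsilon}\le\sigma$.

### D.1 Step 1: Regression with Polynomial Tests

**Fit.** Draw $z_1,\dots,z_n\sim\rho_h$ with features $\phi_i$ and labels $y_i=r_h(z_i)+\hat V_{h+1}(s_i')\in[0,2]$. Let $\xi=(\varepsilon/4B)^{2m}$ and
$$\mathcal R(\theta,e)=\frac1n\sum_{i=1}^n\big(y_i-\langle\theta,\phi_i\rangle-e_i\big)\,\phi_i^{\otimes(2m-1)} .$$
Minimize $\|\mathcal R(\theta,e)\|$ to within $\xi$ over $\|\theta\|\le B$ and $e\in[-\varepsilon,\varepsilon]^n$. This is a convex program. Call the solution $(\hat\theta,\hat e)$ and return $\hat f_h=\langle\hat\theta,\phi\rangle$.

By duality, this is a min-max estimator. Its adversary picks a polynomial $q$ of degree $2m-1$ and receives the average of $(y-\langle\theta,\phi\rangle)q-\varepsilon|q|$.

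**Lemma D.1.** *With $n=(dB/\varepsilon)^{O(m)}\log(1/\delta)$, we have $\Delta_h\in\mathcal L$ and $\|\Delta_h\|_{2m}\le3\varepsilon$ with probability at least $1-\delta$.*

**Proof.** Let $\bar e_i=\mathbb E[y_i\mid z_i]-\bar f_h(z_i)$. Then $\mathcal R(\bar\theta_h,\bar e)$ is an average of independent, bounded, centered tensors. With the stated probability its norm is at most $\xi$, and the empirical mean of $\phi^{\otimes2m}$ is within $\xi$ of its expectation. Hence $\|\mathcal R(\bar\theta_h,\bar e)-\mathcal R(\hat\theta,\hat e)\|\le3\xi$.

Take the inner product of this difference with $(\hat\theta-\bar\theta_h)^{\otimes(2m-1)}$. Writing $\hat x$ for the empirical $L_{2m}$ norm of $\Delta_h$, we get
$$\hat x^{2m}\le2\varepsilon\hat x^{2m-1}+3\xi(2B)^{2m-1}\le2\varepsilon\hat x^{2m-1}+3(\varepsilon/2)^{2m}.$$
This forces $\hat x\le5\varepsilon/2$. Finally, $\|\Delta_h\|_{2m}^{2m}\le\hat x^{2m}+(\varepsilon/2)^{2m}$. ∎

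### D.2 Step 2: A Certificate for Two-Step Chunks

**Lemma D.2.** *For each $h<H$, there is $\kappa_h:\mathcal S\to[0,\infty)$ with $\sum_s\kappa_h(s)\le3d$ such that $\sum_{s'}(P_h(s'\mid z)-\kappa_h(s'))_+\le\varepsilon$ for all $z$.*

**Proof.** Choose a basis $\phi(z_1),\dots,\phi(z_k)$ for the span of the features whose absolute determinant is at least half the supremum over such bases. By Cramer's rule, every $\phi(z)$ has coefficients in $[-2,2]$ in this basis. Set $\kappa_h(s')=2\sum_{j\le k}|\langle\mu_h(s'),\phi(z_j)\rangle|$. This dominates $\langle\mu_h(s'),\phi(z)\rangle$ for every $z$, and it has mass at most $2d(1+\varepsilon)$. Now apply Assumption 1.1. ∎

**Bonus.** Fix $h<H$ and abbreviate $\rho=\rho_h$, $\nu=\nu_{h+1}$, and $P=P_h$. Let $\psi$ be a $\lambda$-whitening of $\phi(z)^{\otimes m}$ under $\rho$. Let $\chi$ be a $\lambda$-whitening of $\sum_a\phi(s,a)^{\otimes m}$ under $\nu$.

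> **Algorithm 2.** Initialize the function $K:\mathcal S\to\mathbb R^{d^m}$ to zero, and repeat:
>
> 1. Let $G=\{s:\|K(s)\|\le L\}$. Compute $\hat M$ within operator norm $\sigma$ of
> $$M=\mathbb E_{z\sim\rho,\,s'\sim P(\cdot\mid z)}\big[\mathbf 1_G(s')\psi(z)\chi(s')^\top\big]-\mathbb E_\nu\big[\mathbf 1_GK\chi^\top\big].$$
> 2. If $\|\hat M\|_{\rm op}\le3\sigma$, return $G_{h+1}=G$.
> 3. Otherwise let $w,v$ be the top left and right singular vectors of $\hat M$, and update $K\leftarrow K+\sigma\,\mathbf 1_G\langle v,\chi\rangle\,w$.

The value $K(s)$ is computed by replaying the updates. We set $G_1=\mathcal S$ and $\beta_h=\mathbf 1\{s\notin G_h\}$.

**Lemma D.3.** *Algorithm 2 makes at most $6d/\sigma^2$ updates, and its output $G$ satisfies $\nu(G^c)\le24d/L^2$. Moreover, for all $\ell\in\mathcal L$ at layer $h$ and $f\in\mathcal L$ at layer $h+1$,*
$$\mathbb E_\rho\Big[\ell^m\cdot P\Big(\mathbf 1_G\sum_af(\cdot,a)^m\Big)\Big]\le(\|\ell\|_{2m}+\varepsilon)^m\Big(\frac12(\|f\|_{2m}+\varepsilon)^m+LA\|f\|_m^m\Big).\tag{6}$$

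**Proof.** Split $P=P^\flat+P^\sharp$, where $P^\flat(s'\mid z)=\min\{P(s'\mid z),\kappa_h(s')\}$. By Lemma D.2, each row of $P^\sharp$ has mass at most $\varepsilon$.

*The dominated part.* On the support of $\nu$, define $F(s')=\mathbb E_\rho[\psi(z)P^\flat(s'\mid z)]/\nu(s')$. By (1) and (2),
$$\|F(s')\|^2\le\frac{\mathbb E_\rho[P^\flat(s'\mid z)^2]}{\nu(s')^2}\le\frac{2\kappa_h(s')}{\nu(s')} .$$
Hence $\mathbb E_\nu\|F\|^2\le6d$, whatever the value of $m$.

*The remainder.* Consider an update, and let $q=\mathbf 1_G\langle v,\chi\rangle$, so that $\mathbb E_\nu q^2\le1$. By Cauchy–Schwarz and (2),
$$\mathbb E_\rho[(P^\sharp q)^2]\le\varepsilon\,\mathbb E_\rho[P(q^2)]\le2\varepsilon\le\sigma^2 .$$

*Progress.* We have $w^\top Mv\ge2\sigma$, and
$$w^\top Mv=\mathbb E_\nu[\langle F-K,w\rangle q]+\mathbb E_\rho[\langle w,\psi\rangle P^\sharp q].$$
The last term is at most $\sigma$, so the first is at least $\sigma$. The update therefore decreases $\mathbb E_\nu\|F-K\|^2$ by at least $2\sigma^2-\sigma^2=\sigma^2$. This bounds the number of updates. It also shows that $\mathbb E_\nu\|K\|^2\le4\,\mathbb E_\nu\|F\|^2\le24d$ throughout, and Markov's inequality then bounds $\nu(G^c)$.

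*The certificate.* At termination $\|M\|_{\rm op}\le4\sigma$. Write $\ell^m=\langle w,\psi\rangle$ and $\sum_af(\cdot,a)^m=\langle v,\chi\rangle$, where $w$ and $v$ are now the whitened $m$-th tensor powers of the two coefficient vectors. Since $3\lambda(2B)^{2m}=\varepsilon^{2m}$, the definition of whitening gives
$$\|w\|^2\le\|\ell\|_{2m}^{2m}+\varepsilon^{2m},\qquad\|v\|^2\le A^2\|f\|_{2m}^{2m}+\varepsilon^{2m}.$$
The left side of (6) equals $w^\top Mv+\mathbb E_\nu[\mathbf 1_G\langle w,K\rangle\langle v,\chi\rangle]$. Because $\|K\|\le L$ on $G$, this is at most $\|w\|\big(4\sigma\|v\|+LA\|f\|_m^m\big)$. Substituting $4\sigma A=1/2$ proves (6). ∎

### D.3 Step 3: Errors Do Not Compound

Set
$$\Lambda=(LA)^{1/m},\qquad b=26m\Lambda\varepsilon,\qquad t=\frac{A^{1/m}b^2}{2\varepsilon}.$$

**Lemma D.4.** *The hypotheses of Lemma 2.2 hold with $\tau=2t+\varepsilon$.*

**Proof.** We define $u_h$ backward from $u_{H+1}=0$. Given $u_{h+1}$ with values in $[0,1]$, Assumption 1.1 provides $\ell_h\in\mathcal L$ with $|\ell_h-P_hu_{h+1}|\le\varepsilon$. We take $\ell_H=0$. Set
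$$u_h(s)=\mathbf 1_{G_h}(s)\cdot\min\Big\{1,\ \big(\max_a|\ell_h(s,a)|-t\big)_++\big(\max_a|\Delta_h(s,a)|-t\big)_+\Big\}.$$
Inequality (3) holds on $G_h$ by construction, and off $G_h$ because $\beta_h=1$ there. It remains to bound $\mathbb E_{\nu_1}u_1$. We prove by backward induction that
$$\|\ell_h\|_m\le3\varepsilon,\qquad\|\ell_h\|_{2m}\le b,\qquad(\mathbb E_{\nu_h}u_h^m)^{1/m}\le\varepsilon.\tag{7}$$

*The third bound follows from the second.* Use $(x-t)_+\le x^2/(4t)$ and $\|\Delta_h\|_{2m}\le3\varepsilon\le b$. These give
$$(\mathbb E_{\nu_h}u_h^m)^{1/m}\le\frac{A^{1/m}\big(\|\ell_h\|_{2m}^2+\|\Delta_h\|_{2m}^2\big)}{4t}\le\varepsilon .$$
In particular, (7) holds at $h=H$. Now suppose that it holds at $h+1$.

*The first bound.* By Jensen's inequality and (2),
$$\|\ell_h\|_m\le\varepsilon+(2\,\mathbb E_{\nu_{h+1}}u_{h+1}^m)^{1/m}\le3\varepsilon .$$

*The second bound.* Let $x=\|\ell_h\|_{2m}$, and consider the seminorm $[g]=(\mathbb E_{\rho_h}[\ell_h^m|g|^m])^{1/m}$. It satisfies $[\ell_h]=x^2$ and $[\varepsilon]\le\varepsilon x$. Pointwise,
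$$|\ell_h|\le\varepsilon+P_h\big(\mathbf 1_{G_{h+1}}\max_a|\ell_{h+1}|\big)+P_h\big(\mathbf 1_{G_{h+1}}\max_a|\Delta_{h+1}|\big).$$
For $f\in\{\ell_{h+1},\Delta_{h+1}\}$, Jensen's inequality, (6), and subadditivity of the $m$-th root give
$$\Big[P_h\big(\mathbf 1_{G_{h+1}}\max_a|f|\big)\Big]\le(x+\varepsilon)\big(2^{-1/m}(\|f\|_{2m}+\varepsilon)+\Lambda\|f\|_m\big).$$
By the triangle inequality, the inductive hypothesis, and Lemma D.1,
$$x^2\le(x+\varepsilon)\big(2^{-1/m}b+6\varepsilon+6\Lambda\varepsilon\big).$$
Since $x^2\ge(x+\varepsilon)(x-\varepsilon)$ and $\Lambda\ge1$, we obtain $x\le2^{-1/m}b+13\Lambda\varepsilon$. This is at most $b$, because $1-2^{-1/m}\ge1/(2m)$.

This proves (7), and hence $\mathbb E_{\nu_1}u_1\le\varepsilon\le\tau$. ∎

### D.4 Putting Everything Together

**Termination.** Let $Y_h=\sum_{i\le N}p_h^{\pi_i}$, and define the potential
$$\Phi=\sum_{h=2}^H\sum_s\min\{Y_h(s),\kappa_{h-1}(s)\}\le3dH .$$
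Consider a non-final round with $N\le4d/\varepsilon$. By (2) and Lemma D.3,
$$Y_h(G_h^c)\le\frac{48Nd}{L^2}\le\varepsilon .$$
Appending $\hat\pi$ decreases no term of $\Phi$. It increases the term for $(h,s)$ by at least $\min\{p_h^{\hat\pi}(s),\kappa_{h-1}(s)\}-Y_h(s)$.

Since $p_h^{\hat\pi}$ is a mixture of rows of $P_{h-1}$, Lemma D.2 and convexity give $\sum_s(p_h^{\hat\pi}(s)-\kappa_{h-1}(s))_+\le\varepsilon$. Summing over $s\notin G_h$ and then over $h$, we find that $\Phi$ increases by at least
$$\sum_hp_h^{\hat\pi}(G_h^c)-2H\varepsilon\ge H\varepsilon .$$
By induction, there are at most $3d/\varepsilon$ non-final rounds, and $N\le4d/\varepsilon$ holds throughout.

**Running time.** Recall that $A\le\varepsilon^{-1/2}$. All dimensions, ranges, inverse accuracies, and iteration counts are therefore at most $(dB/\varepsilon)^{O(m)}\mathrm{poly}(H)$. This gives the stated time bound.

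**Suboptimality.** By Lemmas 2.2 and D.4, $J^\star-J(\hat\pi)\le8Ht+16H\varepsilon$. Finally,
$$t=338\,m^2(14d/\varepsilon)^{2/m}A^{3/m}\,\varepsilon\lesssim m^2(d/\varepsilon)^{4/m}\varepsilon ,$$
which proves Theorem 4.1. ∎
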